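# A Necessary and Sufficient Frequency Domain Condition for Input-to-State Stability of Control Systems with a First-Order Reset Element

Claude

*Autonomous unpublished manuscript*

**Abstract**—Reset controllers are tuned from frequency response data, but the stability tests that work with such data, the $H_\beta$ method among them, are only sufficient. This article gives a test that is also necessary. It concerns loops with one first-order zero-crossing reset element with reset value $|\gamma|<1$, rational pre-, post-, parallel and shaping filters, and a strictly proper rational plant with an input delay. We assume that some linear controller stabilizes the linear part. We construct convex sets of multipliers that are described by linear matrix inequalities and do not depend on the plant. The loop is input-to-state stable, with respect to disturbances and continuous noise on the reset signal, if and only if one of these multipliers satisfies a scalar frequency inequality. The base linear system may be unstable, the relative degree is unrestricted, and the delay is not approximated. The required multiplier order is polynomial in a peak gain of the loop, although the number of matrix inequalities grows at least exponentially with that order. Two examples outside the scope of the $H_\beta$ method are analyzed.

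## I. Introduction

Reset elements contract their state whenever a chosen signal crosses zero. The Clegg integrator (CI) [1] and the first-order reset element [2] use this action to obtain less phase lag than a linear filter with a similar gain. In motion control they are usually tuned from a measured frequency response function (FRF), so one would like to decide stability from the same data.

The standard tool is the $H_\beta$ condition of [3], which characterizes quadratic stability. In [4], it is turned into a graphical test for series loops. Hosseini and HosseinNia [5, Theorem 2] extend that test to loops with a parallel branch and a feedthrough term. Their theorem requires a stable base linear system, and its verdict is the same for every $\gamma\in(-1,1)$. For a CI it requires relative degree one and cannot be applied in the presence of delay [5, Corollary 2].

Other approaches describe the reset element by input-output constraints. In [6], a circle-type criterion is obtained for sector-bounded reset elements. In [7] and [8], scaled graphs are used, and in [9] delays are handled by integral quadratic constraints (IQCs). These conditions are also only sufficient. Exact results are known for planar loops [10] and, given a state-space model, through Poincaré-type maps [11]. To our knowledge, no family of frequency inequalities has been shown to certify every input-to-state stable (ISS) zero-crossing loop.

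For the architecture of [5], with $|\gamma|<1$, an input delay, and a linear part that admits a stabilizing linear controller, this paper makes the following contributions:

- An FRF-based condition that is necessary and sufficient for ISS with respect to disturbances and continuous noise on the reset signal. It holds whenever the hypotheses of [5, Theorem 2] hold.
- An exact description of the admissible multipliers by linear matrix inequalities (LMIs) that contain no plant data.
- A bound on the required multiplier order in terms of a peak gain and the decay of one impulse response. The plant order does not appear in it.
- Proofs that finitely many inexact FRF samples suffice when this decay is known, and that a delay-free loop which passes the test still passes under small delays, also with a CI.

Several ingredients are borrowed. The sufficiency proof is an IQC argument [12] with exponential weighting [13]. Indexing LMIs by finite words follows the exact LMI families for switched systems in [14] and [15], which require the system matrices. Sign patterns and finite-memory multipliers are used for ReLU nonlinearities in [16]. The converse IQC theorems of [17] concern robustness against all uncertainties that satisfy a given IQC. Here necessity is proved for one fixed reset element, with no lower bound on the time between resets.

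Section II describes the system and collects preliminary results. Section III states the test, Section IV treats delay, Section V gives the examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. System description

The tracking error passes through a filter $C_1$, whose output $u_1$ drives the reset element, a parallel filter $C_3$, and a stable shaping filter $C_s$. The output of $C_s$ is the reset signal $e_r$. The outputs of the reset element and of $C_3$ are added, filtered by $C_2$, and applied to a strictly proper plant $G$ with input delay $h\ge0$. All blocks are rational and proper, and $L(s)=C_1(s)C_2(s)G(s)e^{-hs}$.

Between resets, the element obeys $\dot x_r=A_rx_r+B_ru_1$ and has output $C_rx_r+D_ru_1$. Here $A_r=-\omega_r\le0$ and $B_rC_r=\omega_k>0$, and the case $\omega_r=0$ is the CI. Throughout, $|\gamma|<1$.

Let $x_l$ be the state of the linear part and $x=[x_r\ \ x_l^T]^T$. The reset control system (RCS) is

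$$
\begin{aligned}
\dot x(t)&=\bar A_0x(t)+\bar A_1x(t-h)+d(t),\\
e_r(t)&=C_ex_l(t)+n(t),\\
x_r(t)&=\gamma x_r(t^-)\quad\text{when } e_r(t)=0 .
\end{aligned}\tag{1}
$$

With $u_1=C_ux_l$, its first row is

$$\dot x_r=v:=A_rx_r+B_ru_1+d_1 .$$

The disturbance $d$ and the initial function on $[-h,0]$ are locally bounded and Borel, and the noise $n$ is continuous. For continuous inputs $w$, the model of [5] is the case $h=0$, $\bar A=\bar A_0+\bar A_1$, $d=\bar Bw$, $n=D_ew$.

We use the Euclidean norm and write

$$\|x\|_t=\sup_{[t-h,t]}|x|,\qquad \nu(t)=\sup_{[0,t]}(|d|+|n|),\qquad c_\gamma=\frac{2}{1-|\gamma|}.$$

The letters $K$ and $c$ denote positive constants that do not depend on the solution and may change from line to line.

**Definition 1.** A *solution* on $[0,\tau]$ is a right-continuous function with the following properties.

- It is absolutely continuous and satisfies the differential equation between finitely many reset instants in $(0,\tau]$.
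- At a reset instant, $e_r=0$, $x_l$ is continuous, and $x_r$ is multiplied by $\gamma^k$ for some $k\in\{1,2,\dots,\infty\}$, where $\gamma^\infty=0$.
- At every other zero of $e_r$ in $(0,\tau]$, $x_r=0$.

A solution is *regular* if every zero of $e_r$ in $(0,\tau]$ is a reset instant with $k=1$.

Allowing $k>1$ covers the usual conventions on repeated resets. Our estimates hold on every interval on which a solution exists, with constants independent of that interval. Continuation beyond an accumulation of reset instants is not considered.

**Definition 2.** The RCS is *noise-to-state stable* if there are $\kappa_1\in\mathcal{KL}$ and $\kappa_2\in\mathcal K$ such that all regular solutions with $d=0$ satisfy

$$|x(t)|\le\kappa_1(\|x\|_0,t)+\kappa_2(\nu(t)).$$

It is *exponentially ISS* if there are $K,\sigma>0$ such that all solutions satisfy

$$|x(t)|\le K\big(e^{-\sigma t}\|x\|_0+\nu(t)\big).$$

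The first notion asks that global uniform asymptotic stability (GUAS) tolerate errors in the detection of zero crossings.

Since the base linear system may be unstable, we describe the linear part through a stable comparison loop. Consider a filter

$$\dot\eta=A_c\eta+B_c\begin{bmatrix}x_r\\u_1\end{bmatrix},\qquad z=x_r-C_c\eta,\tag{2}$$

with $A_c$ Hurwitz and $\eta=0$ on $[-h,0]$. In transfer form, $z=F_1(s)x_r-F_2(s)u_1$. The *comparison loop* is the linear system with state $(x_l,\eta)$ and input $z$, obtained by substituting $x_r=C_c\eta+z$.

**Assumption 1.** The filter (2) is chosen so that the comparison loop is exponentially stable.

If the base linear system is exponentially stable, one may take

$$F_1=\frac{s+\omega_r}{s+1},\qquad F_2=\frac{B_r}{s+1}.\tag{3}$$

More generally, for $h=0$, an observer-based controller provides (2) whenever the linear part is stabilizable from $x_r$ and detectable from $u_1$.

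### B. Foundational theorems and lemmas

We first recall the result to be improved. With $R=\omega_k/(s+\omega_r)+D_r$, put

$$M_1=1+L(R+C_3),\quad M_2=LC_s(R-D_r),\quad M_3=\big(1+L(C_3+D_r)\big)(R-D_r).$$

Let $\theta_{\mathcal N}(\omega)$ be the angle of the Nyquist stability vector $[\operatorname{Re}M_1^*M_2\ \ \operatorname{Re}M_1^*M_3]$ at $s=j\omega$.

**Theorem 1** ([5, Theorem 2]). *Let $h=0$, and let the base linear system be stable without unstable cancellations. Suppose that $\max\theta_{\mathcal N}-\min\theta_{\mathcal N}<\pi$, and that $\theta_{\mathcal N}$ stays in $(-\pi/2,\pi)$ or stays in $(0,3\pi/2)$. For a CI, suppose also that $L$ has relative degree one, and use the first or the second interval according as the high-frequency gain of $LC_s$ is negative or positive. Then the RCS with zero input is GUAS.*

The proof in [5] establishes the $H_\beta$ condition, which provides a matrix $P$ with

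$$P\succ0,\qquad \bar A^TP+P\bar A\prec0,\qquad [1\ \ 0]\,P=[\varrho\ \ \beta C_e].\tag{4}$$

The next two lemmas are used repeatedly.

**Lemma 1.** *Let $x$ satisfy the differential equation in (1) except at finitely many arbitrary instants, at which $x_r$ is multiplied by $\gamma^k$ with $k\ge1$. Then*

$$|x(t)|\le K_T\Big(\|x\|_0+\int_0^t|d|\Big),\qquad 0\le t\le T,\tag{5}$$

*where $K_T$ depends only on $T$, $\bar A_0$ and $\bar A_1$. Moreover, for $0\le a\le b$,*

$$|x_r(b)|\le|x_r(a)|+\int_a^b|v|,\qquad \operatorname{Var}_{[a,b]}x_r\le c_\gamma\Big(|x_r(a)|+\int_a^b|v|\Big).\tag{6}$$

*Proof.* Resets increase neither $|x|$ nor $|x_r|$. This gives the first bound in (6) and, by Gronwall's inequality, (5).

A reset at time $t$ has size at most $(1+|\gamma|)|x_r(t^-)|$, and it lowers $|x_r|$ by at least $(1-|\gamma|)|x_r(t^-)|$. These decreases add up to at most $|x_r(a)|+\int_a^b|v|$. Adding the variation $\int_a^b|v|$ of the flow gives the last bound. ∎

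**Lemma 2.** *Suppose that there are $T_0,\varepsilon>0$ such that every regular solution on $[0,T_0]$ satisfies*

$$d=0,\quad\|x\|_0\le1,\quad\sup|n|\le\varepsilon\quad\Longrightarrow\quad\|x\|_{T_0}\le\tfrac12 .\tag{7}$$

*Then all regular solutions satisfy $|x(t)|\le K(\|x\|_0+\nu(t))$.*

*Proof.* Given a regular solution $x$ on $[0,T_0]$, let $x'$ have the same initial function and reset instants, but $d=0$. By (5), $|x-x'|\le K\nu(T_0)$.

With the continuous noise $n'=n+C_e(x_l-x_l')$, the function $x'$ has the same reset signal as $x$, so it is a regular solution. Positive multiples of regular solutions are regular. Hence (7) gives $\|x'\|_{T_0}\le\frac12\max\{\|x\|_0,\sup|n'|/\varepsilon\}$, and therefore

$$\|x\|_{T_0}\le\tfrac12\|x\|_0+K\nu(T_0).$$

Iterate this inequality, and use (5) between multiples of $T_0$. ∎

## III. FRF-Based Exact Stability Test for General Reset Control Systems

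We first express the linear part through FRFs. We then define the multipliers and state the main theorem. Below, $*$ is convolution on $[0,t]$ and $\hat g$ is the Laplace transform of $g$.

**Lemma 3.** *Under Assumption 1, there are $\alpha,K_g>0$ and a function $g:[0,\infty)\to\mathbb R^3$ with*

$$\int_{[0,\infty)}e^{\alpha t}\,|dg(t)|\le K_g,\qquad |g(t)|\le K_ge^{-\alpha t},\tag{8}$$

*where $dg$ includes the jump of $g$ at zero, such that every solution satisfies*

$$\begin{bmatrix}x_r\\v\\e_r\end{bmatrix}=\begin{bmatrix}1\\A_r\\0\end{bmatrix}z+g*z+f\tag{9}$$

*with $|f(t)|\le K(e^{-\alpha t}\|x\|_0+\nu(t))$. Up to a remainder with the same bound, $(x_l,\eta)$ is the convolution of $z$ with a kernel bounded by $Ke^{-\alpha t}$. The transfer vector $[X\ V\ E]^T=[1\ A_r\ 0]^T+\hat g$ is*

$$X=\frac{1+L(C_3+D_r)}{M_0},\qquad V=A_rX-\frac{\omega_kL}{M_0},\qquad E=-\frac{C_rC_sL}{M_0},\tag{10}$$

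*where $M_0=F_1\big(1+L(C_3+D_r)\big)+F_2C_rL$.*

*Proof.* The comparison loop is an exponentially stable retarded equation driven by $z(t)$, $z(t-h)$ and $d$. Its impulse response from $z$ jumps only at $0$ and $h$, and it decays exponentially together with its derivative. The variation-of-constants formula [18] gives (8), (9) and the remainder bounds. The values of $z$ on $[-h,0)$ count as initial data.

For (10), solve $\big(1+L(C_3+D_r)\big)u_1=-C_rLx_r$ together with $z=F_1x_r-F_2u_1$, and use $e_r=C_su_1$. ∎

With the choice (3), $X=(s+1)M_3/(\omega_kM_1)$ and $E=-(s+1)M_2/(B_rM_1)$. The test then uses the same three FRFs as Theorem 1.

**Definition 3.** A *regular tuple* on $[0,\tau]$ consists of:

- bounded Borel functions $z$ and $v$;
- a continuous function $e_r$ with finitely many zeros in $(0,\tau]$;
- a right-continuous function $x_r$ that obeys $\dot x_r=v$ between these zeros and is multiplied by $\gamma$ at each of them.

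Its *residual* $f$ is defined by (9). The *peak gain* $\Gamma\in[1,\infty]$ is the least number such that

$$\sup|z|\le\Gamma\big(|x_r(0)|+\sup|f|\big)$$

for all $\tau$ and all regular tuples.

A *level* is a pair $(N,\delta)$ with $N\in\mathbb N$ and $\delta>0$. It describes a time window of length $T=N\delta$, divided into $N$ cells. We use two vectors of variables.

- The vector $\zeta\in\mathbb R^{4N}$ has blocks $\zeta_i=(\bar z_i,\bar x_i,\bar v_i,\bar e_i)$. They stand for the averages of $(z,x_r,v,e_r)$ over cell $i$.
- The vector $q=(q_0,\dots,q_N,q_*)$ stands for the values of $x_r$ at the cell boundaries and the final value of $z$.

**Definition 4.** A *pattern* is a word $p\in\{+,-,1,\dots,N\}^N$ in which $+$ and $-$ are never adjacent. Cell $i$ is a *sign cell* if $p_i=\pm$ (read as $\pm1$), and a *reset cell* otherwise. Let $\mathcal C_p$ be the cone of all $(\zeta,q)$ such that, for every sign cell,

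$$q_i=q_{i-1}+\delta\bar v_i,\qquad p_i\bar e_i\ge0.$$

Define the *defect* $\Delta_p\ge0$ by

$$\Delta_p^2=(q_*-q_N+\bar x_N-\bar z_N)^2+\delta\sum_{i=1}^N(\bar x_i-q_{i-1})^2+\sum_{\text{reset cells}}\big[(q_i-\gamma^{p_i}q_{i-1})^2+\bar e_i^2\big].$$

A *multiplier* of level $(N,\delta)$ is a real matrix $Q\succeq0$ together with a number $\lambda\ge0$ such that

$$q_*^2\le\zeta^TQ\zeta+\lambda\Delta_p^2\quad\text{on }\mathcal C_p,\text{ for every pattern }p.\tag{11}$$

The set of multipliers is convex and depends only on $N$, $\delta$ and $\gamma$. Quadratic inequalities on cones normally lead to copositivity conditions. Because the left side of (11) is a single square, LMIs suffice here.

**Lemma 4.** *Write $\xi=(\zeta,q)$, $q_*=k_*^T\xi$ and $\mathcal C_p=\{\xi:J_p\xi=0,\ H_p\xi\ge0\}$. Let $S_p(Q,\lambda)$ be the matrix of the right side of (11). For $Q\succeq0$ and $\lambda\ge0$, condition (11) holds if and only if for each $p$ there are vectors $a_p$ and $b_p\ge0$ with*

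$$\begin{bmatrix}S_p(Q,\lambda)&k_p\\k_p^T&1\end{bmatrix}\succeq0,\qquad k_p=k_*+J_p^Ta_p+H_p^Tb_p .$$

*Proof.* Appendix I.

The next definition takes the place of the Nyquist stability vector.

**Definition 5.** Let $\Phi(s)\in\mathbb C^{4N}$ have the blocks

$$\Phi_i(s)=b(s)e^{-(N-i)\delta s}\,[1\ \ X(s)\ \ V(s)\ \ E(s)]^T,\qquad b(s)=\frac{1-e^{-\delta s}}{\delta s},$$

and let

$$\mathcal D(s)=\delta^2|s(X-1)|^2+(2c_\gamma^2\delta+8N\gamma^{2N})|X|^2+2\delta T(1+c_\gamma^2T)|V|^2+\delta T|sE|^2 .$$

The *stability function* of a multiplier is $\Theta(s)=\Phi(s)^*Q\,\Phi(s)+\lambda\mathcal D(s)$.

**Theorem 2.** *Consider the RCS (1) with $|\gamma|<1$, $h\ge0$ and continuous noise, under Assumption 1. The following statements are equivalent.*

- *(a) The RCS is noise-to-state stable.*
- *(b) $\Gamma<\infty$.*
- *(c) At some level there is a multiplier such that*
$$\sup_{\omega\in\mathbb R}\Theta(j\omega)<1.\tag{12}$$
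- *(d) The RCS is exponentially ISS.*

*Moreover, there is a constant $K_0$, depending only on $\alpha$, $K_g$, $\omega_r$ and $\gamma$, with the following property. If $\Gamma<\infty$, then for every integer $m>K_0\Gamma^2$, some multiplier of level $(m^5,m^{-4})$ satisfies $\sup_\omega\Theta(j\omega)\le K_0\Gamma^2/m$.*

*Proof.* Appendices II, III and IV prove (a)⇒(b), (b)⇒(c) with the stated bound, and (c)⇒(d). The implication (d)⇒(a) is immediate. ∎

At each frequency, $\Theta(j\omega)$ is linear in $(Q,\lambda)$. As in Theorem 1, the test asks that a curve computed from FRFs lie in a half-space whose normal belongs to a fixed convex set. By the equivalence, the validity of (c) does not depend on the choice of comparison loop.

**Corollary 1.** *Under the hypotheses of Theorem 1, and more generally if $h=0$ and (4) is solvable, statement (c) holds.*

*Proof.* Assumption 1 holds with (3). Take a regular solution on $[0,\tau]$ with $d=0$, and put $\nu=\nu(\tau)$. At a reset, $C_ex_l=-n$, so $x^TPx$ changes by

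$$\varrho(\gamma^2-1)x_r^2+2(1-\gamma)\beta x_rn\le4|\beta|\nu|x_r|,$$

where $x_r$ is the value before the reset. Hence $W=x^TPx+2c_\gamma|\beta|\nu|x_r|$ does not increase at resets. Between resets,

$$\dot W\le-c|x|^2+K\nu|x|\le-c'W+K\nu^2$$

for some $c'>0$. This gives (a). ∎

For the inputs used in [5], the test is exact without a separate noise channel.

**Corollary 2.** *Let $h=0$, let Assumption 1 hold, and let $D=C_1(\infty)C_s(\infty)\ne0$. Then the RCS with $d=\bar Bw$ and $n=D_ew$ is ISS with respect to continuous $w$ if and only if (c) holds.*

*Proof.* Sufficiency follows from (d). For necessity, take a regular solution $x$ of (1) on $[0,T_0]$ with $d=0$ and noise $n$. Let $\bar b$ be the column of $\bar B$ that multiplies the reference $r$. Using the reset instants of $x$, solve

$$\dot x'=\bar Ax'+\bar br,\qquad x'(0)=0,\qquad r=(n-C_ex_l')/D .$$

Then $r$ is continuous, and Gronwall's inequality gives $|x'|+|r|\le K\sup|n|$. The sum $x+x'$ has the same reset signal as $x$ and is a regular solution for $w=[r\ \ 0]^T$. ISS with respect to $w$ therefore gives (7), with $T_0$ large and then $\varepsilon$ small. Appendix II shows that (7) implies (b). ∎

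Measurements cover only finitely many frequencies. Given the bounds (8), this is enough.

**Corollary 3.** *Let Assumption 1 and (c) hold. There are a finite set $\Omega\subset\mathbb R$, a tolerance $\varepsilon>0$ and one multiplier such that (12) holds for every loop that*

- *has the same reset element,*
- *satisfies Assumption 1, and (8) with the same $\alpha$ and $K_g$, and*
- *has a vector $[X\ V\ E](j\omega)$ within $\varepsilon$ of the given one for all $\omega\in\Omega$.*

*Proof.* Take the multiplier of Appendix III with $m>4K_0\Gamma^2$. The estimate of $\lambda\mathcal D$ there uses only (8), so $\lambda\mathcal D\le\frac14$ for all these loops. For the given loop, also $\Phi^*Q\Phi\le\frac14$.

By (8), each $\hat g(j\omega)$ has Lipschitz constant at most $K_g/\alpha^2$ and modulus at most $K_g/|\omega|$. Choose $\Omega$ as a fine grid in a wide band and $\varepsilon$ small. The functions $\hat g$ are then uniformly close on the whole axis, so that $\Phi^*Q\Phi\le\frac12$ for all these loops. ∎

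**Remark 1.** There are at most $(N+2)^N$ patterns, and at most $3^N$ distinct conditions when $\gamma=0$. The levels guaranteed by Theorem 2 are too large for direct enumeration, so Theorem 1 remains the cheaper test when it applies. Failure at level $(m^5,m^{-4})$ does not prove instability, but it does prove $\Gamma^2\ge m/K_0$.

## IV. Effect of Delay

The delay enters (12) only through $L(j\omega)$. With a CI, any positive delay makes the graphical $H_\beta$ test inapplicable [5, Corollary 2]. The following corollary shows that, for small delays, the loop itself stays stable and is still certified by Theorem 2.

**Corollary 4.** *Suppose that Assumption 1 and (c) hold for $h=0$. Then there is $h_0>0$ such that both hold for all $h\in[0,h_0]$. In particular, this applies to every loop covered by Theorem 1, including those with a CI.*

*Proof.* The characteristic roots of the comparison loop in the closed right half-plane lie in a disc that does not depend on $h$. On this disc the characteristic function converges uniformly as $h\to0$. Hence Assumption 1 persists for small $h$.

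By (d) for $h=0$, there is $T_0>1$ such that delay-free solutions with $d=0$ and $|x(0)|\le1$ satisfy $|x|\le\frac14+K\sup|n|$ on $[T_0-1,T_0]$.

Now let $x$ be a regular solution on $[0,T_0]$ with delay $h\le1$, $d=0$ and $\|x\|_0\le1$. By Lemma 1, $x$ and its variation on $[0,T_0]$ are bounded independently of $h$ and $n$. Hence

$$\int_0^{T_0}|x(t-h)-x(t)|\,dt\le Kh .$$

Let $x'$ follow the delay-free flow from $x(0)$, with the same reset instants. By (5), $|x-x'|\le Kh$. Also, $x'$ is a regular delay-free solution for the noise $n+C_e(x_l-x_l')$. Therefore

$$\|x\|_{T_0}\le\tfrac14+K(\sup|n|+h).$$

This gives (7) for small $h$ and $\varepsilon$. Appendix II then gives (b), and Theorem 2 gives (c). ∎

## V. Illustrative Examples

Both examples use a CI with $B_r=C_r=1$ and $D_r=0$, together with $C_1=C_2=C_s=1$ and $C_3=0$. We decide statement (a) by hand, and Theorem 2 then determines whether the test is feasible. No multiplier is computed numerically. We write $\nu=\sup|n|$.

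### A. Unstable first-order plant

Let $G=1/(s-a)$ with $0<a<2$, and let $h=0$. Assumption 1 holds with an observer-based controller. The flow is

$$\dot x_r=x_l,\qquad\dot x_l=ax_l-x_r,$$

and $e_r=x_l+n$. The eigenvalues are $a/2\pm j\omega_0$ with $\omega_0=\sqrt{1-a^2/4}$, so Theorem 1 applies for no $\gamma$. We show that (c) holds exactly when

$$|\gamma|<e^{-a\pi/(2\omega_0)}.\tag{13}$$

This is the threshold given by the planar return map; compare [10], [11].

For $n=0$ and $\gamma\neq0$, the solution starting at $(1,0)$ resets at the multiples of $\pi/\omega_0$. Each cycle multiplies it by $-\gamma e^{a\pi/(2\omega_0)}$. So (13) is necessary.

Conversely, choose $\ell>\pi/\omega_0$ with $|\gamma|e^{a\ell/2}<1$. The norm $\rho=(x_r^2-ax_rx_l+x_l^2)^{1/2}$ satisfies $\dot\rho=a\rho/2$ during flow and $\rho(t)\le|\gamma|\rho(t^-)+2\nu$ at resets. If $(t,t+\ell]$ contains a reset, then

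$$\rho(t+\ell)\le e^{a\ell/2}\big(|\gamma|\rho(t)+c_\gamma\nu\big).$$

Otherwise, since $\ell$ exceeds half a period, $x_l$ takes both signs on this interval with modulus at least $c\rho(t+\ell)$. As $e_r$ keeps its sign, $\rho(t+\ell)\le\nu/c$. Iterating these bounds gives (a).

### B. Integrator with delay

Let $G=1/s$, $\gamma=0$ and $0<h\le0.1$. The base linear system has characteristic function $s^2+e^{-hs}$. Its roots $\pm j$ at $h=0$ move to the right with $ds/dh=1/2$, and imaginary roots occur only for $h\in2\pi\mathbb Z$. So it is unstable. Assumption 1 holds with $F_1=1$ and $F_2=1/(s+1)$, since the delay margin of $1/(s(s+1))$ exceeds one.

The flow is a rotation with a forcing term:

$$\dot x_r=x_l,\qquad\dot x_l=-x_r+\mu,\qquad\mu(t)=x_r(t)-x_r(t-h).$$

Take a regular solution and $t\ge2\pi+h$. Let $t'$ be the last reset instant in $(t-2\pi,t]$, or $t'=t-2\pi$ if there is none. We claim that

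$$|x(t)|\le\nu+\int_{t'}^t|\mu| .$$

In the first case this follows from $|x(t')|\le\nu$. In the second case $e_r$ has one sign, so we may assume $x_l\ge-\nu$ on $[t',t]$. The unforced rotation through $x(t)$ reaches $x_l=-|x(t)|$ in this interval, and it stays within $\int_{t'}^t|\mu|$ of the solution. This proves the claim.

Put $S=\sup_{[t-2\pi-h,t]}|x|$. Applying (6) on $[t'-h,t']$ gives

$$\int_{t'}^t|\mu|\le h\operatorname{Var}_{[t'-h,t]}x_r\le h\big(2(1+h)+2\pi\big)S\le0.85\,S .$$

Thus $|x(t)|\le\nu+0.85\,S$, which together with (5) gives (a). The test therefore certifies a loop that has a CI, a delay, and an unstable base linear system.

## VI. Conclusion

For loops with one first-order reset element, $|\gamma|<1$, and a stable comparison loop, ISS under continuous noise on the reset signal is equivalent to a scalar frequency inequality. The multipliers come from LMI sets that do not depend on the plant. The test certifies every loop covered by the FRF-based $H_\beta$ theorem, and it remains exact for unstable base linear systems and for CIs with delay. Loops that are stable only under perfect detection of zero crossings are outside the equivalence, and convergence of forced responses is not addressed. The main open task is to find small subfamilies of multipliers that are cheap enough for routine design.

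## Appendix I: Proof of Lemma 4

Exchanging $+$ and $-$ in $p$ replaces $\mathcal C_p$ by $-\mathcal C_p$ and leaves $S_p$ unchanged. Thus (11) is equivalent to

$$k_*^T\xi\le|S_p^{1/2}\xi|\quad\text{on }\mathcal C_p,\text{ for every }p.\tag{14}$$

The LMI says that $k_pk_p^T\preceq S_p$. On $\mathcal C_p$ it gives $k_*^T\xi\le k_p^T\xi\le|S_p^{1/2}\xi|$, which is (14).

Conversely, consider the set

$$\{S_p^{1/2}u-J_p^Ta-H_p^Tb:\ |u|\le1,\ b\ge0\}.$$

It is closed and convex. Its support function is $|S_p^{1/2}\xi|$ on $\mathcal C_p$ and $+\infty$ elsewhere, so by (14) it contains $k_*$. Hence $k_p=S_p^{1/2}u$ for some $a_p$, $b_p\ge0$ and $|u|\le1$. This gives $k_pk_p^T\preceq S_p$. ∎

## Appendix II: Proof of Theorem 2, (a)⇒(b)

Statement (a) gives (7), with $T_0$ large and $\varepsilon$ small. We show that (7) implies (b).

Take a regular tuple with residual $f$. Let $(x_l,\eta)$ be the response of the comparison loop to $z$ from zero initial data. By (9), $x^\circ:=z+C_c\eta$ equals $x_r-f_1$.

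Extend $x=(x_r,x_l)$ by zero to $[-h,0)$. Then $x$ is a regular solution of (1) with the following inputs:

- $n=f_3$, which is continuous;
- $d_1=f_2-A_rf_1$;
- the other entries of $d$ are fixed linear combinations of $f_1(t)$ and $f_1(t-h)$, where $f_1=0$ for negative times.

By Lemma 2, $x^\circ$ and $u_1$ are bounded by $K(|x_r(0)|+\sup|f|)$. Since $z=F_1x^\circ-F_2u_1$ and $A_c$ is Hurwitz, $z$ obeys a bound of the same form. ∎

## Appendix III: Proof of Theorem 2, (b)⇒(c)

In this appendix, $K$ and $c$ depend only on $\alpha$, $K_g$, $\omega_r$ and $\gamma$. The proof has four steps. The central one turns every point of every cone $\mathcal C_p$ into a true reset trajectory with a controlled residual.

**Step 1: Fading memory.** We show that, for $\sigma=c/\Gamma$ with $c$ small, every regular tuple on $[0,T]$ satisfies

$$|z(T)|\le4\Gamma\Big(e^{-\sigma T}|x_r(0)|+\sup_{0\le t\le T}e^{-\sigma(T-t)}|f(t)|\Big).\tag{15}$$

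Let $\sigma\le\min\{1,\alpha/2\}$. The tuple

$$(z',x_r',v',e_r')=e^{\sigma t}(z,\ x_r,\ v+\sigma x_r,\ e_r)$$

is regular. With $g^\sigma(t)=e^{\sigma t}g(t)$, its residual is

$$f'=e^{\sigma t}f+(g^\sigma-g)*z'+[0\ \ \sigma x_r'\ \ 0]^T .$$

By (8), $\|g^\sigma-g\|_{L^1}\le K\sigma$. Also, $x_r'=z'+g_1^\sigma*z'+e^{\sigma t}f_1$. Hence

$$\sup|f'|\le2\sup e^{\sigma t}|f|+K\sigma\sup|z'| .$$

Apply Definition 3 to the primed tuple, and choose $c$ so that $K\sigma\Gamma\le\frac12$. This gives (15).

**Step 2: Realizing a point of the cone.** Take a level with

$$\delta\le1\le T,\qquad e^{-\sigma T}\le\delta .\tag{16}$$

Fix a pattern $p$, a point $(\zeta,q)\in\mathcal C_p$ and $\varepsilon\in(0,\delta)$. Terms written $O(\varepsilon)$ tend to zero with $\varepsilon$ when all other data are fixed. Put

$$t_i=i\delta,\qquad B=\delta|\zeta|+\sqrt T\,\Delta_p,\qquad G_k=\int_{k\delta}^{(k+1)\delta}g,$$

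and define the linear maps

$$r_i(\zeta)=\begin{bmatrix}\bar x_i-\bar z_i\\\bar v_i-A_r\bar z_i\\\bar e_i\end{bmatrix}-\sum_{l=1}^iG_{i-l}\bar z_l .$$

In each reset cell $i$, choose $p_i$ distinct instants in $(t_i-\varepsilon,t_i)$. For $t\in[t_{i-1},t_i)$, let $k(t)$ be the number of chosen instants in $[t_{i-1},t]$, and set, with $\gamma^0=1$,

$$a(t)=\gamma^{k(t)}q_{i-1},\qquad\mu=a-\bar x_i,\qquad z=\bar z_i+\mu,\qquad v=\bar v_i+A_r\mu .$$

At $t=T$, use the last three formulas with $i=N$ and $a(T)=q_N$. By the Cauchy–Schwarz inequality,

$$\|\mu\|_{L^1}\le\delta\sum_i|q_{i-1}-\bar x_i|+O(\varepsilon)\le B+O(\varepsilon).\tag{17}$$

*The reset state.* Let $x_r$ start at $q_0$, obey $\dot x_r=v$, and be multiplied by $\gamma$ at the chosen instants. Put

$$w_i=|x_r(t_i)-q_i|,\qquad\ell_i=\omega_r\int_{t_{i-1}}^{t_i}|\mu| .$$

The equality constraint of $\mathcal C_p$ and the definition of $\Delta_p$ give

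$$
\begin{aligned}
w_i&\le w_{i-1}+\ell_i&&\text{in a sign cell},\\
w_i&\le|\gamma|w_{i-1}+\Delta_p+\delta|\zeta|+\ell_i&&\text{in a reset cell}.
\end{aligned}
$$

Since $w_0=0$, induction gives $w_i\le B/(1-|\gamma|)+\sum_{l\le i}\ell_l$. Inside cell $i$, the difference $x_r-a$ has derivative $v$ and is multiplied by $\gamma$ at resets. So it is at most $w_{i-1}+\delta|\zeta|+\ell_i$ in modulus. With (17),

$$\sup_{[0,T]}|x_r-a|\le KB+O(\varepsilon).\tag{18}$$

*The convolution.* Let $\bar z$ be the step function with values $\bar z_i$. Then $(g*\bar z)(t_i)=\sum_{l\le i}G_{i-l}\bar z_l$. By (8), $g*\bar z$ has Lipschitz constant at most $K_g|\zeta|$, and $|g*\mu|\le K_g\|\mu\|_{L^1}$. Hence, on the closed cell $i$,

$$\left|\begin{bmatrix}\bar x_i-\bar z_i\\\bar v_i-A_r\bar z_i\\\bar e_i\end{bmatrix}-g*z\right|\le\rho_i:=|r_i(\zeta)|+KB+O(\varepsilon),\tag{19}$$

where we enlarge $K$ so that $\rho_i\ge\Delta_p$.

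*The reset signal.* Between a $+$ cell and a $-$ cell there is always a chosen instant. All chosen instants are interior to reset cells. So there is a continuous $\psi:[0,T]\to[-1,1]$ that vanishes exactly at the chosen instants and equals $p_i$ on each sign cell. Set

$$e_r=\psi\cdot\big(|g_3*z|+\varepsilon\big).$$

Then $(z,x_r,v,e_r)$ is a regular tuple.

*The residual.* On cell $i$,

$$f_1=(x_r-a)+\bar x_i-\bar z_i-g_1*z,\qquad f_2=\bar v_i-A_r\bar z_i-g_2*z .$$

On a sign cell, $p_i\bar e_i\ge0$ and (19) give $p_i(g_3*z)\ge-\rho_i$, so $|f_3|\le2\rho_i+\varepsilon$. On a reset cell, $|\bar e_i|\le\Delta_p$ gives $|g_3*z|\le2\rho_i$, so $|f_3|\le4\rho_i+\varepsilon$. Together with (18) and (19),

$$|f|\le K\big(|r_i(\zeta)|+B\big)+O(\varepsilon)\quad\text{on cell }i.\tag{20}$$

This also holds at $t=T$ with $i=N$.

**Step 3: The multiplier.** Since $z(T)=\bar z_N+q_N-\bar x_N$, we have $|q_*-z(T)|\le\Delta_p$. By (16),

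$$e^{-\sigma T}|q_0|\le\delta\big(|\zeta|+\delta^{-1/2}\Delta_p\big)\le B .$$

Insert (20) into (15), let $\varepsilon\to0$, and square. For a constant $K_1$ that depends only on $\alpha$, $K_g$, $\omega_r$ and $\gamma$,

$$q_*^2\le K_1\Gamma^2\Big(\sum_{i=1}^Ne^{-2\sigma(T-t_i)}|r_i(\zeta)|^2+\delta^2|\zeta|^2\Big)+K_1\Gamma^2T\Delta_p^2 .$$

Define $\zeta^TQ\zeta$ as the first term, and put $\lambda=K_1\Gamma^2T$. Neither depends on $p$, so $(Q,\lambda)$ is a multiplier.

**Step 4: The frequency inequality.** For $s=j\omega$,

$$|r_i(\Phi(s))|=\Big|b(s)\hat g(s)-b(s)\sum_{k=0}^{i-1}G_ke^{-k\delta s}\Big| .$$

The first term is the transform of the moving average of $g$ over a length $\delta$. This average is within $K_g\delta$ of $g$ in $L^1$. The second term is the transform of the function that equals the cell averages of $g$ on $[0,t_i)$ and vanishes afterwards. This function is within $K_g\delta+K_ge^{-\alpha t_i}/\alpha$ of $g$ in $L^1$. Since $\sigma\le\alpha$, (16) gives

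$$e^{-\sigma(T-t_i)}|r_i(\Phi)|\le K(\delta+e^{-\sigma T})\le K\delta .$$

By (8), the functions $X$, $V$, $E$, $s(X-1)$ and $sE$ are bounded by $K$ on the imaginary axis. Hence $|\Phi|^2\le KN$ and

$$\Phi^*Q\Phi\le K\Gamma^2N\delta^2=K\Gamma^2\delta T .$$

The same bounds and $N\gamma^{2N}\le K/N\le K\delta$ give $\mathcal D\le K\delta T^2$, for every $g$ that satisfies (8). Altogether,

$$\sup_\omega\Theta(j\omega)\le K_2\Gamma^2\delta T^3,$$

where $K_2$ depends only on $\alpha$, $K_g$, $\omega_r$ and $\gamma$.

Now take $N=m^5$ and $\delta=m^{-4}$, so that $T=m$ and $\delta T^3=1/m$. Let $K_0=\max\{K_2,16/c^2\}$, with $c$ from Step 1. For $m>K_0\Gamma^2$,

$$\sigma T=cm/\Gamma\ge4\sqrt m\ge4\ln m ,$$

so (16) holds. Therefore $\sup_\omega\Theta(j\omega)\le K_0\Gamma^2/m<1$. ∎

## Appendix IV: Proof of Theorem 2, (c)⇒(d)

Here $K$ may depend on the loop, the level and the multiplier. Take any solution on $[0,\tau]$, and put $\nu=\nu(\tau)$. By (5), we may assume $\tau\ge T$.

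**Step 1: Sampling.** Fix $t\in[T,\tau]$. Put $t_i=t-(N-i)\delta$ and $I_i=(t_{i-1},t_i]$. Let $\zeta_i$ be the average of $(z,x_r,v,e_r)$ over $I_i$, and let $q_i=x_r(t_i)$ and $q_*=z(t)$. Define a word $p$ as follows.

- If $e_r$ has no zero in $I_i$, let $p_i$ be its sign there.
- Otherwise, let $k_i$ be the sum of the reset exponents in $I_i$, with $k_i=\infty$ if $x_r$ vanishes somewhere in $I_i$. By Definition 1, $k_i\ge1$. Put $p_i=\min\{k_i,N\}$.

Since $e_r$ is continuous, $p$ is a pattern. Sign cells contain no reset, so $(\zeta,q)\in\mathcal C_p$.

Let $\operatorname{osc}_i$ denote the oscillation over $I_i$. In a reset cell, $|\bar e_i|\le\operatorname{osc}_ie_r$ and $|q_i-\gamma^{k_i}q_{i-1}|\le\int_{I_i}|v|$. Since $|\gamma^{k_i}-\gamma^{p_i}|\le2|\gamma|^N$,

$$(q_i-\gamma^{p_i}q_{i-1})^2\le2\delta\int_{I_i}v^2+8\gamma^{2N}q_{i-1}^2 .$$

By (6),

$$\sum_i(\bar x_i-q_{i-1})^2\le\big(\operatorname{Var}_{[t_0,t]}x_r\big)^2\le2c_\gamma^2\Big(q_0^2+T\int_{t_0}^tv^2\Big).$$

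This bound holds however many resets occur in the window. Consequently,

$$
\begin{aligned}
\Delta_p^2\le{}&\big(\operatorname{osc}_N(x_r-z)\big)^2+2c_\gamma^2\delta\,x_r(t_0)^2+8\gamma^{2N}\sum_{i=0}^{N-1}x_r(t_i)^2\\
&+2\delta(1+c_\gamma^2T)\int_{t_0}^tv^2+\sum_{i=1}^N(\operatorname{osc}_ie_r)^2 .
\end{aligned}\tag{21}
$$

Let $[\![\cdot]\!]_t^2$ denote $\zeta^TQ\zeta$ plus $\lambda$ times the right side of (21). Then $[\![\cdot]\!]_t$ is a seminorm of the signal $(z,x_r,v,e_r)$, and it is at most $K$ times the supremum of that signal over $[t-T,t]$.

Set $z=0$ outside $[0,\tau]$, and let $y^\circ$ be the response of $[1\ X\ V\ E]^T$ to $z$. By (11), (9) and the triangle inequality,

$$|z(t)|\le[\![y^\circ]\!]_t+K\big(e^{-\alpha t}\|x\|_0+\nu\big),\qquad T\le t\le\tau .\tag{22}$$

**Step 2: Weighted energy.** For $y^\circ$, the signals whose oscillations occur in (21) are $g_1*z$ and $g_3*z$. Both are Lipschitz. Their derivatives are the responses of $s(X-1)$ and $sE$ to $z$.

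Let $0<\sigma\le\alpha/2$ and $Z^2=\int_0^\tau e^{2\sigma t}z^2\,dt$. Use $(\operatorname{osc}_i\phi)^2\le\delta\int_{I_i}\dot\phi^2$ for the two Lipschitz signals. All time shifts in (21) are at most $T$, so Fubini's theorem and Parseval's identity give

$$\int_0^\infty e^{2\sigma t}[\![y^\circ]\!]_t^2\,dt\le e^{2\sigma T}\sup_\omega\Theta(j\omega-\sigma)\;Z^2 .$$

By (8), the entries of $\Phi$ and the functions $X$, $V$, $s(X-1)$ and $sE$ are transforms of measures with a finite exponential moment. Hence $\Theta(j\omega-\sigma)\to\Theta(j\omega)$ uniformly in $\omega$ as $\sigma\to0$. By (12), we can fix $\sigma>0$ and $\theta<1$ such that the right side is at most $\theta^2Z^2$.

On $[0,T]$, (5) and (2) give $|z|\le K(\|x\|_0+\nu)$. Combining this with (22),

$$Z\le\theta Z+K\big(\|x\|_0+e^{\sigma\tau}\nu\big).$$

Since $Z$ is finite,

$$e^{-\sigma\tau}Z\le K\big(e^{-\sigma\tau}\|x\|_0+\nu\big).\tag{23}$$

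**Step 3: The state.** Lemma 3, the Cauchy–Schwarz inequality and (23) give

$$|(x_l,\eta)(\tau)|\le K\big(e^{-\sigma\tau}\|x\|_0+\nu\big).$$

The corresponding bound holds at every earlier time, by restricting the solution or by (5).

We have $x_r=z+C_c\eta$ and $v=A_rx_r+B_rC_ux_l+d_1$. By (23), the integrals of $|x_r|$ and $|v|$ over $[\tau-T,\tau]$ are therefore also at most $K(e^{-\sigma\tau}\|x\|_0+\nu)$. Finally, average the first inequality in (6), with $b=\tau$, over $a\in[\tau-T,\tau]$:

$$|x_r(\tau)|\le\int_{\tau-T}^\tau\Big(\frac{|x_r|}{T}+|v|\Big)\le K\big(e^{-\sigma\tau}\|x\|_0+\nu\big).$$

This proves (d). ∎
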